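\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cP}{{\cal P}}
\newcommand{\spn}{{\rm span}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\re}{{\rm Re}\,}

\title{\large Optimal Rate of an On--Off Observer for Galerkin Models \\ of a Flexible Structure without Odd-Harmonic Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper deals with the Luenberger observer proposed by Zuyev and Kalosha for observable Galerkin approximations of an elastic beam with an attached rigid body. We keep their gain matrix and only allow each sensor to be switched off from time to time. The error dynamics splits into independent blocks. A block is called resonant if it has at least two modes, its sensors give proportional signals, and its frequencies are odd multiples of the lowest one. If no block is resonant, the best exponential rate over all switching laws is found exactly. For a single block it is the arithmetic mean of the decay rates of the unswitched observer, which itself converges at the smallest of these rates. Under the same assumption, larger gains yield any exponential rate, and finitely many resets yield zero error in finite time, while the energy of the error never increases. For every resonant spectrum, these conclusions fail for a suitable output. For the beam with interior strain gauges away from the rigid body and with observable approximations, the optimal rate has an explicit positive limit as the number of modes grows, whereas the rate of the unswitched observer tends to zero. The switching laws are obtained by an existence argument, and their periods are not bounded uniformly in the number of modes.
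\end{abstract}

\section{Introduction}
A flexible structure has many modes of vibration and, as a rule, few sensors. Its state is therefore estimated by an observer~\cite{L1964}, and the usefulness of the estimate depends on how fast the observation error decays.

For a hinged beam attached to a shaker, Zuyev and Kalosha~\cite[Theorem~1]{ZK2021} obtained explicit observer gains by taking the energy of the error as a Lyapunov function. They proved that the error tends to zero for every observable Galerkin approximation with positive eigenvalues, without an estimate of the rate. Later they extended the design to infinite-dimensional systems with bounded output operators~\cite{ZK2023}. For a scalar output, they proved polynomial convergence under a gap condition and a lower bound on the output coefficients~\cite{ZK2024}. The gains in these works are constant. The rate is then that of the slowest closed-loop mode, and it tends to zero if all gains are multiplied by a large factor.

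Time-dependent gains turn the error dynamics into a bilinear control system. Stability and growth rates under intermittent feedback have been studied in~\cite{HST2012,CCS2014}. Extremal Lyapunov exponents of bilinear systems are characterized in~\cite{CK1993}, and the maximal exponent of a switched system on ${\rm SL}_2(\R)$ is computed in~\cite{AM2025}. It is also known that the top exponent of a linear system can be brought close to the mean of its eigenvalues by adding suitable skew-symmetric terms, random~\cite{ACW1983} or deterministic~\cite{CDI2007}. Such terms are not available in our problem, where one can only remove some of the rank-one dissipative terms. The usual controllability argument for a recurrent drift (cf.~\cite{JS1972}) does not apply either, since it needs gains of both signs.

In the present paper, we show that switching alone realizes every rotation within each block of the error dynamics, up to a scalar factor. The only possible obstruction is a resonance in which all frequencies are odd multiples of the lowest one. In its absence, we strengthen \cite[Theorem~1]{ZK2021} to an exact formula for the optimal rate. For a model with $N$ normalized modes that form one block, this rate is
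$$
\sigma_*=\frac1{2N}\sum_{s=0}^r\gamma_s\sum_{j=1}^N\frac{c_{sj}^2}{\lambda_j},
$$
where $\gamma_s$ are the gain parameters, $c_{sj}$ the output coefficients, and $\lambda_j$ the eigenvalues. In this case no Luenberger observer, constant or time-varying, is faster unless some column of its gain matrix is larger in the energy norm.

The proof uses the theory of semigroups with interior points due to San Martin and Tonelli~\cite{SM1993,SMT1995} and its formulation in exterior powers by Castelani, Cossich, Santana and Viscovini~\cite{CCSV2021}. The idea of proving controllability by finding a noncontractible family of subspaces appears in~\cite{SSM2011}. Lemmas~5 and~6 below belong to this theory and are proved only for completeness. The new steps are the construction of such families from one-sided rank-one damping, the identification of the resonance, and the resulting observer theorems.

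The paper is arranged in the following way. Section~2 recalls the mechanical model, and section~3 contains the spectral facts needed for the beam. The switched observer is introduced in section~4, and the controllability of its error dynamics is studied in section~5. The main results are stated and proved in section~6. In section~7, they are applied to the beam with a large number of modes.

\section{Model of a flexible beam with a shaker}
We use the model derived in~\cite{ZK2021}. The deflection $w(x,t)$ of a homogeneous beam of length $l$ is of class $C^2$ in $x$ and satisfies
\begin{equation}\label{beam}
\begin{gathered}
\rho\ddot w+EIw''''=\sum_i\psi_i''(x)u_i,\quad x\in(0,l)\setminus\{l_0\},\\
w=w''=0\quad\text{at }x=0\text{ and }x=l,\\
(m\ddot w+\varkappa w)|_{x=l_0}=EIw'''|_{x=l_0-0}-EIw'''|_{x=l_0+0}+u_0.
\end{gathered}
\end{equation}
Here $\rho>0$ is the linear density and $EI>0$ is the bending stiffness. The shaker at $l_0\in(0,l)$ has mass $m>0$ and stiffness $\varkappa\ge0$ and exerts the force $u_0$. The other controls act through piezoelectric patches with shape functions $\psi_i$. The outputs are the displacement of the shaker and the signals of $r\ge0$ strain gauges:
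$$
y_0=w(l_0,t),\qquad y_s=w''(l_s,t),\quad l_s\in(0,l)\setminus\{l_0\},\quad s=\overline{1,r}.
$$

\section{Spectral problem}
The results of this section are used only in section~7. Let $H=L^2(0,l)\times\R$ with $\|(f,p)\|_H^2=\int_0^l\rho f^2dx+mp^2$. A continuous function $f$ is identified with $(f,f(l_0))$. The homogeneous part of~\eqref{beam} is $\ddot w+{\cal L}w=0$, where ${\cal L}$ is the self-adjoint operator in $H$ defined by the form $EI\int_0^l(f'')^2dx+\varkappa f(l_0)^2$ on $H^2\cap H^1_0$. It has eigenvalues $0<\lambda_1\le\lambda_2\le\dots$ and an orthonormal basis of eigenfunctions $W_j$. Put
$$
\omega_j=\sqrt{\lambda_j},\qquad \mu_j=\Big(\frac{\rho\lambda_j}{EI}\Big)^{1/4},\qquad \beta=\frac{EI\pi^4}{\rho l^4}.
$$
The beam without the shaker has eigenvalues $\beta n^4$. The Rayleigh quotients of the two problems agree on the hyperplane $f(l_0)=0$, so the minimax principle gives
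\begin{equation}\label{interlace}
\beta(j-1)^4\le\lambda_j\le\beta(j+1)^4.
\end{equation}
See~\cite{KZB2021} for a study of the characteristic equation. We denote by
$$
G_\theta(x,\zeta)=\frac2{\rho l}\sum_{n=1}^\infty\frac{\sin(n\pi x/l)\sin(n\pi\zeta/l)}{\beta n^4+\theta}
$$
the Green function of $EI\frac{d^4}{dx^4}+\rho\theta$ with hinged ends.

\medskip
{\bf Lemma~1.}
{\em At least one of the ratios $\omega_j/\omega_1$ is not an odd integer.}

{\bf Proof.}
Otherwise $|\omega_i-4\omega_j|\ge\omega_1$ for all $i,j$. If $l_0/l$ is rational with denominator $n$, then $\sin(n\pi x/l)$ and $\sin(2n\pi x/l)$ are eigenfunctions whose frequencies have ratio $4$, a contradiction.

Let $l_0/l$ be irrational. A number $\lambda=EI\mu^4/\rho$ with $\sin\mu l\ne0$ is an eigenvalue if $1+(\varkappa-m\lambda)G_{-\lambda}(l_0,l_0)=0$, the eigenfunction being $G_{-\lambda}(\cdot,l_0)$. For large $\mu$, this equation reads
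\begin{equation}\label{char}
\sin\mu l_0\,\sin\mu(l-l_0)=\left(\frac{\sinh\mu l_0\,\sinh\mu(l-l_0)}{\sinh\mu l}+\frac{2EI\mu^3}{m\lambda-\varkappa}\right)\sin\mu l,
\end{equation}
and the bracket tends to $1/2$. By irrationality, $\sin\mu l\neq0$ at every positive root. There are infinitely many $n$ with ${\rm dist}(nl_0/l,{\mathbb Z})\le1/n$. At $\mu=n\pi/l\pm K/n^2$, the left-hand side of~\eqref{char} is at most $(\pi^2+o(1))/n^2$ in modulus, and the right-hand side is asymptotic to $\pm(-1)^nKl/(2n^2)$. Taking $K$ large, we find a root $n\pi/l+O(n^{-2})$. In the same way there is a root $2n\pi/l+O(n^{-2})$. The corresponding frequencies satisfy $\omega_i-4\omega_j=O(1/n)$, again a contradiction.
$\square$

\medskip
{\bf Lemma~2.}
{\em We have $\sum_jW_j(l_0)^2=1/m$ and, for each $x\in(0,l)\setminus\{l_0\}$,
$$
\lim_{N\to\infty}\sum_{j=1}^N\frac{W_j(l_0)W_j''(x)}{\lambda_j}\in(-\infty,0),\qquad
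\lim_{N\to\infty}\frac1N\sum_{j=1}^N\frac{W_j''(x)^2}{\lambda_j}=\frac1{EIl}.
$$}

{\bf Proof.}
The first formula is Parseval's identity for $(0,1/m)\in H$. For $\theta\ge0$, the kernel of $({\cal L}+\theta)^{-1}$ with respect to $\langle\cdot,\cdot\rangle_H$ is
$$
G_\theta(x,\zeta)-\frac{(\varkappa+m\theta)\,G_\theta(x,l_0)G_\theta(l_0,\zeta)}{1+(\varkappa+m\theta)G_\theta(l_0,l_0)}.
$$
Let $K_\theta(\zeta)$ be its second derivative in $x$. Then $\langle K_\theta,W_j\rangle_H=W_j''(x)/(\lambda_j+\theta)$. By Parseval's identity for $K_0$ and $(0,1/m)$, the first limit equals
$$
K_0(l_0)=-\frac{\min(x,l_0)\,(l-\max(x,l_0))}{EIl\,(1+\varkappa G_0(l_0,l_0))}<0.
$$

The series show that $G_\theta$ and $\partial_x^2G_\theta$ are bounded uniformly in $\theta\ge0$. Moreover, with $\eta=(\rho\theta/EI)^{1/4}e^{i\pi/4}$,
$$
\partial_x^2G_\theta(x,l_0)=-\frac1{EI}\,\re\frac{\sinh(\eta\min(x,l_0))\,\sinh(\eta(l-\max(x,l_0)))}{\eta\sinh\eta l}.
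$$
As $x\ne l_0$, this quantity decays faster than any power of $\theta$. Computing $\|K_\theta\|_H^2$ in two ways, we get
\begin{equation}\label{stieltjes}
\sum_{j=1}^\infty\frac{W_j''(x)^2}{(\lambda_j+\theta)^2}=\frac2{EIl}\sum_{n=1}^\infty\frac{\beta n^4\sin^2(n\pi x/l)}{(\beta n^4+\theta)^2}+O(\theta^{-2}),\quad\theta\to\infty.
\end{equation}
We use Karamata's theorem for the Stieltjes transform~\cite[Theorem~1.7.4]{BGT1987}. It states that, for a nondecreasing function $\nu$ vanishing near zero, $c>0$ and $0<a<2$, one has $\nu(\lambda)\sim c\lambda^a$ at infinity if and only if $\int(\lambda+\theta)^{-2}d\nu\sim c\,\Gamma(1+a)\Gamma(2-a)\theta^{a-2}$. The sequence $\sin^2(n\pi x/l)$ has mean value $1/2$. Applying the theorem to both sides of~\eqref{stieltjes}, we obtain
$$
\sum_{\lambda_j\le\lambda}W_j''(x)^2\sim\frac{\lambda^{5/4}}{5EIl\beta^{1/4}}.
$$
Summation by parts gives $\sum_{\lambda_j\le\lambda}W_j''(x)^2/\lambda_j\sim(\lambda/\beta)^{1/4}/(EIl)$, and it remains to use~\eqref{interlace}.
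$\square$

\medskip
{\bf Lemma~3.}
{\em For any positions of the gauges,
$$\liminf_{j\to\infty}\frac1{\lambda_j}\Big(W_j(l_0)^2+\sum_{s=1}^rW_j''(l_s)^2\Big)=0.$$}

{\bf Proof.}
By Dirichlet's theorem, ${\rm dist}(nl_s/l,{\mathbb Z})\to0$ for all $s=\overline{0,r}$ along a sequence $n\to\infty$. Write $n\pi l_0/l\in\pi{\mathbb Z}+\delta$ with $\delta\to0$. Fix $\chi\in C_0^\infty(0,l)$ with $\chi(l_0)=1$, and put $f(x)=\sin(n\pi x/l-\delta\chi(x))$. This function is smooth, satisfies the boundary conditions, and vanishes at $l_0$. Hence
$$
f\in D({\cal L}),\qquad\|({\cal L}-\beta n^4)f\|_H=O(|\delta|n^3),\qquad\|f\|_H^2\to\rho l/2.
$$
So there is $j=j(n)$ with $\lambda_j-\beta n^4=o(n^3)$, that is, $\mu_j-n\pi/l\to0$. It follows that $\sin\mu_jl_s\to0$ and $\sin\mu_j(l-l_s)\to0$.

On $(0,l_0)$ we have $W_j=C_1\sin\mu_jx+C_2\sinh\mu_jx$. The two summands equal $\frac12(W_j\mp\mu_j^{-2}W_j'')$, so their $L^2$ norms do not exceed $\rho^{-1/2}$. Thus $C_1=O(1)$ and $C_2=O(\mu_j^{1/2}e^{-\mu_jl_0})$, which gives $\mu_j^{-2}W_j''(l_s)\to0$ for $l_s<l_0$. The case $l_s>l_0$ is symmetric, and $W_j(l_0)^2\le1/m$.
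$\square$

\section{Galerkin's method and the switched observer}
The Galerkin approximation $w=\sum_{j=1}^NW_j(x)q_j(t)$ leads to the system~\cite{ZK2021}
\begin{equation}\label{plant}
\dot z=Az+Bu,\qquad y=Cz,\qquad z=(q_1,p_1,\dots,q_N,p_N)^T.
\end{equation}
Here $A={\rm diag}(A_1,\dots,A_N)$, and $C$ has the rows $C_0,\dots,C_r$, where
$$
A_j=\begin{pmatrix}0&1\\-\lambda_j&0\end{pmatrix},\qquad C_s=(c_{s1},0,\dots,c_{sN},0).
$$
For the beam, $c_{0j}=W_j(l_0)$ and $c_{sj}=W_j''(l_s)$, $s\ge1$. In sections~4--6, the matrix $B$ and the real numbers $c_{sj}$ and $\lambda_j=\omega_j^2>0$ are arbitrary, and multiple eigenvalues are allowed. We assume that~\eqref{plant} is observable, and we discard zero rows of $C$.

Fix $\gamma_s>0$. The gain matrix of~\cite{ZK2021} has the columns
$$
F_s=\gamma_s\Big(\frac{c_{s1}}{\lambda_1},0,\dots,\frac{c_{sN}}{\lambda_N},0\Big)^T.
$$
We consider the observer
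\begin{equation}\label{observer}
\dot{\bar z}=A\bar z+Bu+\sum_{s=0}^r\alpha_s(t)F_s\,(y_s-C_s\bar z),
\end{equation}
which is the observer of~\cite{ZK2021} if all $\alpha_s\equiv1$. An {\em on--off law} is a function $\alpha=(\alpha_0,\dots,\alpha_r)$ of time with values in $\{0,1\}^{r+1}$ and finitely many jumps on bounded intervals.

The error $e=z-\bar z=(\Delta_1,\delta_1,\dots,\Delta_N,\delta_N)^T$ is measured in the energy norm $\|e\|^2=\sum_j(\lambda_j\Delta_j^2+\delta_j^2)$. This is the Euclidean norm $|\xi|$ of $\xi=(\omega_1\Delta_1,\delta_1,\dots,\omega_N\Delta_N,\delta_N)^T$, and
\begin{equation}\label{error}
\dot\xi=\Big(J-\sum_{s=0}^r\alpha_s(t)\gamma_sv_sv_s^T\Big)\xi,
\end{equation}
where
$$
J={\rm diag}\begin{pmatrix}0&\omega_j\\-\omega_j&0\end{pmatrix},\qquad v_s=(v_{s1},0,\dots,v_{sN},0)^T,\qquad v_{sj}=\frac{c_{sj}}{\omega_j}.
$$
Let $U(t)$ be the transition matrix of~\eqref{error} on $[0,t]$. Since
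\begin{equation}\label{energy}
\frac{d}{dt}|\xi|^2=-2\sum_s\alpha_s\gamma_s\langle v_s,\xi\rangle^2,
\end{equation}
the norm of the error does not increase when all $\alpha_s\ge0$.

Let $X_s=\spn\{J^nv_s:n\ge0\}$. Join two sensors $s$ and $s'$ by an edge if $X_s$ is not orthogonal to $X_{s'}$. A {\em block} is the sum of the spaces $X_s$ over a connected component of this graph. By observability, $\R^{2N}$ is the orthogonal sum of the blocks. Each block is invariant under~\eqref{error} and is affected only by its own sensors. Define
\begin{equation}\label{sigma}
\sigma_X=\frac1{\dim X}\sum_{s:\,v_s\in X}\gamma_s|v_s|^2,\qquad\sigma_*=\min_X\sigma_X,
\end{equation}
where $X$ runs over the blocks. Thus $-\sigma_X$ is the arithmetic mean of the eigenvalues of the unswitched error dynamics on $X$.

A block $X$ is called {\em resonant} if all three of the following conditions hold:
\begin{itemize}
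\item $\dim X\ge4$;
\item all vectors $v_s\in X$ are proportional;
\item all frequencies of $J|_X$ are odd multiples of the smallest of them.
\end{itemize}

\section{Controllability of the error dynamics}
In this section, we fix a block $X$, identify it with Euclidean space $\R^d$, and consider only its sensors. Let $\cS_t$ be the set of positive multiples of the transition matrices produced by on--off laws on intervals of length at most $t$. The union $\cS=\bigcup_t\cS_t$ is a subsemigroup of the group ${\rm GL}^+$ of matrices with positive determinant. We write $\cS^\circ$ and $\overline\cS$ for its interior and closure in the space of all $d\times d$ matrices.

\medskip
{\bf Lemma~4.}
{\em The set $\cS_1$ has interior points. The set $\cS^\circ$ is connected and is invariant under left and right multiplication by $\cS$.}

{\bf Proof.}
Let $\mathfrak g$ be the Lie algebra generated by the matrices of~\eqref{error} with $\alpha_s\in\{0,1\}$. It is also generated by $J$ and the $v_sv_s^T$, so it is closed under transposition. If a $\mathfrak g$-invariant subspace is not orthogonal to $X_s$, then it is not orthogonal to $v_s$, and hence it contains $v_s$ and $X_s$. By the definition of a block, $\mathfrak g$ acts irreducibly.

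Let $c=v_s/|v_s|$ and $\Pi=cc^T$. For $M\in\mathfrak g$, the matrix $(\Id-\Pi)M\Pi$ is an eigencomponent of $M$ with respect to $[\Pi,\cdot]$, and $\Pi M\Pi$ is a multiple of $\Pi$. Hence $(Mc)c^T\in\mathfrak g$, and so $\mathfrak gc=\{a:ac^T\in\mathfrak g\}$. The identity $[M,ac^T]c=Ma-\langle c,Mc\rangle a$ shows that this subspace is invariant, so it equals $X$. Finally, $[ac^T,cb^T]=ab^T-\langle a,b\rangle\Pi$, and therefore $\mathfrak g$ consists of all matrices. By the accessibility theorem~\cite{JS1972,K1974}, this rank condition implies that the set reachable in time at most $1$ with piecewise constant controls has interior points.

The invariance of $\cS^\circ$ is clear. Every element of $\cS$ is joined to $\Id$ by a path in $\cS$. Thus any $g,h\in\cS^\circ$ are both joined to $gh$ within $\cS^\circ$.
$\square$

\medskip
We list the eigenvalues of a matrix $g$ so that $|\nu_1(g)|\ge\dots\ge|\nu_d(g)|$.

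\medskip
{\bf Lemma~5} (cf.~\cite{SM1993,SMT1995}){\bf .}
{\em If $\cS\ne{\rm GL}^+$, then there is $k\in\{1,\dots,d-1\}$ such that $|\nu_k(g)|>|\nu_{k+1}(g)|$ for all $g\in\cS^\circ$.}

{\bf Proof.}
We begin with the following observation.
\begin{quote}
$(*)$ If $g\in\cS^\circ$, then for some $n\ge1$ the set $\cS^\circ$ contains a diagonalizable matrix with the eigenvalues $|\nu_i(g)|^n$, $i=\overline{1,d}$.
\end{quote}
Indeed, $g$ is similar over $\R$ to a direct sum of companion matrices, each having all its roots on one circle centered at zero. Move the roots slightly along these circles, symmetrically with respect to the real axis, so that they become simple within each summand and have arguments in $\pi{\mathbb Q}$. A power of the resulting matrix has the required form.

Suppose that for every $k$ some $g\in\cS^\circ$ has $|\nu_k(g)|=|\nu_{k+1}(g)|$. We show that $\cS={\rm GL}^+$. Let ${\cal F}$ be the compact manifold of complete flags in $\R^d$, and let ${\cal C}\subset{\cal F}$ be a minimal nonempty closed $\cS$-invariant set. It has interior points, because $\cS^\circ f$ is open for each flag $f$. The $k$-circle of $f$ is the set of flags that differ from $f$ at most in the $k$-dimensional subspace.

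Fix $k$. By $(*)$ and a further small perturbation, $\cS^\circ$ contains a matrix which in some basis has the form
$$
g={\rm diag}(\nu_1,\dots,\nu_{k-1},\nu O,\nu_{k+2},\dots,\nu_d),\quad \nu_1>\dots>\nu_{k-1}>\nu>\nu_{k+2}>\dots>0,
$$
where $O$ is a plane rotation by an irrational multiple of $\pi$. Let $f_0$ be the coordinate flag of this basis. The flags $Lf_0$ with $L$ lower unitriangular are dense, so one of them lies in ${\cal C}$. Write $L=L'L''$, where $L''$ is the block diagonal part of $L$ with respect to the blocks of $g$. Then $g^nL'g^{-n}\to\Id$, while $g^nL''f_0$ accumulates at every point of the $k$-circle of $f_0$. So ${\cal C}$ contains this circle. The flags whose $k$-circles lie in ${\cal C}$ form a nonempty closed invariant set, which equals ${\cal C}$ by minimality.

This holds for every $k$, and any two flags are joined by finitely many changes of one subspace. Hence ${\cal C}={\cal F}$, and all $\cS$-orbits are dense. For any flags $f$ and $f'$, the orbit $\cS f$ meets the open set $(\cS^\circ)^{-1}f'$. Thus $\cS^\circ$ acts transitively on ${\cal F}$.

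Now fix a basis with coordinate flag $f_0$. For an upper triangular $h\in\cS^\circ$, put $\chi(h)=(\ln|h_{11}|,\dots,\ln|h_{dd}|)$. The values of $\chi$ form an open additive semigroup $\Sigma\subset\R^d$, invariant under translations along ${\bf 1}=(1,\dots,1)$. By $(*)$ and a perturbation, there is $g\in\cS^\circ$ with distinct positive eigenvalues $e^{a_1},\dots,e^{a_d}$. Each rearrangement $a^\pi$ of $a=(a_1,\dots,a_d)$ corresponds to a flag $f_\pi$ fixed by $g$. Choose $h_\pi,h_\pi'\in\cS^\circ$ with $h_\pi f_0=f_\pi$ and $h'_\pi f_\pi=f_0$. Then $\chi(h_\pi'g^nh_\pi)=\chi(h_\pi'h_\pi)+na^\pi$. With $b=\sum_\pi\chi(h'_\pi h_\pi)$, we obtain $b+\sum_\pi n_\pi a^\pi\in\Sigma$ for all integers $n_\pi\ge0$.

The set $\Sigma$ contains a ball of some radius $\varepsilon$ around $b$. Hence, for each integer $n\ge2$, it contains the balls of radius $(n-1)\varepsilon$ around the points $nb+\sum n_\pi a^\pi$. Modulo $\R{\bf 1}$, the vectors $a^\pi$ span the whole space and have zero sum. So the $n_\pi$ can be chosen to keep these points at a bounded distance from $\R{\bf 1}$ as $n\to\infty$. It follows that $0\in\Sigma$, and $(*)$ gives $\Id\in\cS^\circ$. Since ${\rm GL}^+$ is connected, $\cS={\rm GL}^+$.
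$\square$

\medskip
For a subspace $Y\subset X$, let $Q_Y$ be the orthogonal projection onto $Y^\perp$. Define
$$
\cP=\{Y:\ Q_Y\in\overline\cS\}.
$$

{\bf Lemma~6} (cf.~\cite{SMT1995,CCSV2021}){\bf .}
{\em If $\cS\ne{\rm GL}^+$, then there are $p\in\{1,\dots,d-1\}$ and an alternating $p$-form $\Omega$ on $X$ such that $\Omega(a_1,\dots,a_p)\ne0$ whenever $a_1,\dots,a_p$ is a basis of a member of $\cP$.}

{\bf Proof.}
Take $k$ from Lemma~5, put $p=d-k$, and let $\hat g$ denote the action of a matrix $g$ on $\bigwedge^kX$. For $g\in\cS^\circ$, the product $\nu_1\cdots\nu_k$ is a real, simple and strictly dominant eigenvalue of $\hat g$. Its sign is constant on the connected set $\cS^\circ$ and is positive at $g^2$. Hence the spectral radius of $\hat g$ is an eigenvalue. This property passes to positive multiples and to limits. For a matrix of rank at most one, it means that the trace is nonnegative.

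Fix $g\in\cS^\circ$. The matrices $(\nu_1\cdots\nu_k)^{-n}\hat g^n$ converge to a projection $\ell(\cdot)\,a$, where $\ell\neq0$ is a linear functional and $a\ne0$ is a decomposable $k$-vector. Let $Y\in\cP$ have dimension $p$, and let $b=b_1\wedge\dots\wedge b_k$ for an orthonormal basis of $Y^\perp$. Then $\hat Q_Y=\langle b,\cdot\rangle b$. Since $\cS^\circ$ is open, there is $g_1\in\cS^\circ$ with $\langle b,\hat g_1a\rangle\ne0$. For $h$ close to $\Id$, we have $h^{-1}gh\in\cS^\circ$, so all matrices $h^{-1}g^nhQ_Yg_1$ lie in the closure of $\cS^\circ$. Normalizing their exterior powers and taking the trace of the limit, we get
$$
\ell(\hat hb)\,\langle b,\hat g_1\hat h^{-1}a\rangle\ge0.
$$
Thus the function $(b_1',\dots,b_k')\mapsto\ell(b_1'\wedge\dots\wedge b_k')$ does not change sign near $(b_1,\dots,b_k)$. It is multilinear, hence harmonic, and it is not identically zero. By the maximum principle, $\ell(b)\ne0$. The composition of $\ell$ with the Hodge star is the required form $\Omega$.
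$\square$

\medskip
The next lemma provides enough members of $\cP$ to exclude such a form.

\medskip
{\bf Lemma~7.}
{\em {\rm(a)} The family $\cP$ is closed under sums and limits, and it contains the line spanned by $e^{tJ}v_s$ for every $t\in\R$ and every $v_s\in X$.

{\rm(b)} If $\dim X_s\ge4$, then $\cP$ contains every three-dimensional subspace $Y$ such that
$$\spn\{v_s,Jv_s\}\subset Y\subset\spn\{v_s,Jv_s,J^2v_s,J^3v_s\}.$$}

{\bf Proof.}
(a) The set $\overline\cS$ is a closed semigroup, and $(Q_YQ_{Y'})^n\to Q_{Y+Y'}$ by von Neumann's theorem on alternating projections. The orthogonal matrices $e^{tJ}$ return arbitrarily close to $\Id$ at arbitrarily large times, so $e^{tJ}\in\overline\cS$ for all real $t$. The Lie product formula then gives $\exp(-t\gamma_sv_sv_s^T)\in\overline\cS$ for $t\ge0$. Letting $t\to\infty$, we obtain
$$
P=\Id-cc^T\in\overline\cS,\qquad c=v_s/|v_s|.
$$
It remains to conjugate $P$ by $e^{tJ}$.

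(b) Put $\tilde J=PJP$. For all real $t$, we have $(Pe^{tJ/n}P)^n\to e^{t\tilde J}P$, which is the Zeno limit familiar from quantum mechanics~\cite{MS1977}. So $e^{t\tilde J}P\in\overline\cS$. If $c\in Y\in\cP$, then $(e^{t\tilde J}P)Q_Y(e^{-t\tilde J}P)$ is the orthogonal projection onto $(e^{t\tilde J}Y)^\perp$, and hence $e^{t\tilde J}Y\in\cP$.

Let $b=Jc$. The plane $\spn\{c,b\}$ belongs to $\cP$ as the limit of $\spn\{c,e^{tJ}c\}$. Consequently,
\begin{equation}\label{triple}
\spn\{c,\ Pe^{tJ}c,\ e^{t'\tilde J}b\}\in\cP\qquad\text{for all }t,t'\in\R.
\end{equation}
We have $J^2c=\tilde Jb-|b|^2c$ and $PJ^3c=\tilde J^2b-|b|^2b$. In particular, $c,b,\tilde Jb,\tilde J^2b$ is a basis of $\spn\{c,Jc,J^2c,J^3c\}$. Fix $\kappa\in\R$ and set $t'=t/2+\kappa t^2$. As $t\to0$,
$$
\begin{aligned}
\frac{Pe^{tJ}c}{t\,(1-|b|^2t^2/6)}&=b+\frac t2\tilde Jb+\frac{t^2}6\tilde J^2b+O(t^3),\\
e^{t'\tilde J}b&=b+\Big(\frac t2+\kappa t^2\Big)\tilde Jb+\frac{t^2}8\tilde J^2b+O(t^3).
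\end{aligned}
$$
Subtracting and dividing by $t^2$, we see that the spaces~\eqref{triple} converge to $\spn\{c,b,\tilde J^2b-24\kappa\tilde Jb\}$. As $\kappa$ varies, these spaces and their limit for $\kappa\to\infty$ are all the spaces in~(b).
$\square$

\medskip
{\bf Lemma~8.}
{\em If the block $X$ is not resonant, then $\cS={\rm GL}^+$. Moreover, there is $t_X>0$ with the following property: for each $g\in{\rm SO}(X)$, some on--off law of duration at most $t_X$ has the transition matrix $ag$ on $X$, where $0<a\le1$.}

{\bf Proof.}
Suppose that $\cS\ne{\rm GL}^+$, and take $p$ and $\Omega$ from Lemma~6. The set ${\cal V}$ of all vectors $e^{tJ}v_s$ spans $X$. Each $X_s$ has even dimension, since $J$ is skew-symmetric and invertible.

Assume that $\dim X_s=2$ for some $s$. Then every line in $X_s$ belongs to $\cP$. As $p\le d-1$, we can choose $a_2,\dots,a_p\in{\cal V}$ independent modulo $X_s$. The linear functional $\Omega(\cdot,a_2,\dots,a_p)$ vanishes at a nonzero $a_1\in X_s$, although $\spn\{a_1,\dots,a_p\}\in\cP$. This contradiction shows that $\dim X_s\ge4$ for all $s$.

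Let $c=v_s/|v_s|$. If $p\ge3$, choose $a_4,\dots,a_p\in{\cal V}$ independent modulo $\spn\{c,Jc,J^2c,J^3c\}$. The functional $\Omega(c,Jc,\cdot,a_4,\dots,a_p)$ vanishes at a nonzero vector of $\spn\{J^2c,J^3c\}$. This is impossible by Lemmas~6 and~7.

For the remaining cases, note that any linear functional of $e^{tJ}c$ is a trigonometric polynomial with zero mean. Unless it vanishes identically, it changes sign on $(0,\infty)$. In particular, $p=1$ is impossible, since $\Omega(e^{tJ}c)$ would have a zero.

Thus $p=2$. For any sensor $s'$ of the block, put $c'=v_{s'}/|v_{s'}|$. The function $\Omega(c',e^{tJ}c)$ has a zero, so Lemmas~6 and~7 give
\begin{equation}\label{shift}
c'=\pm e^{t_1J}c\qquad\text{for some }t_1.
\end{equation}
Hence $X=X_s$. The function $\varphi(t)=\Omega(c,e^{tJ}c)$ vanishes exactly on the closed subgroup
$$
\{t:e^{tJ}c=\pm c\}=\{t:e^{tJ}=\pm\Id\text{ on }X\}.
$$
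This subgroup is not $\R$, and it is not $\{0\}$ because $\varphi$ changes sign on $(0,\infty)$. So it equals $t_0{\mathbb Z}$ with $t_0>0$, and $\varphi$ has a fixed sign on $(0,t_0)$. If $e^{t_0J}=\Id$, the mean of $\varphi$ would be nonzero. Therefore $e^{t_0J}=-\Id$, and all frequencies of $J|_X$ are odd multiples of $\pi/t_0$. The function $\varphi(t)\sin(\pi t/t_0)$ is $t_0$-periodic and has a fixed sign on $(0,t_0)$. Its mean is nonzero, so $\pi/t_0$ is itself a frequency: $\omega_j=\pi/t_0$ for some $j$ with $v_{sj}\ne0$.

Finally, the $\delta_j$-component of $c'$ is zero. By~\eqref{shift}, $\sin\omega_jt_1=0$, so $t_1\in t_0{\mathbb Z}$ and $c'=\pm c$. We have shown that $X$ is resonant, contrary to the assumption. Hence $\cS={\rm GL}^+$.

Let $g_0$ be an interior point of $\cS_1$. Every $g=(gg_0^{-1})g_0\in{\rm SO}(X)$ is an interior point of some $\cS_t$. By compactness, ${\rm SO}(X)\subset\cS_{t_X}$ for some $t_X$. The inequality $a\le1$ follows from~\eqref{energy}.
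$\square$

\section{Switched observer design}
Our main result identifies the number $\sigma_*$ from~\eqref{sigma} as the optimal rate.

\medskip
{\bf Theorem~1.}
{\em Let system~\eqref{plant} be observable, let $\lambda_j>0$ for all $j=\overline{1,N}$, and let no block be resonant. Fix arbitrary $\gamma_s>0$.

{\rm(a)} There is $\tau>0$ such that, for every $T>\tau$, there exists a $T$-periodic on--off law with the following properties. Each sensor is off for a total time at most $\tau$ per period. For all $z(0),\bar z(0)\in\R^{2N}$ and all locally integrable $u$, the error norm of~\eqref{plant},~\eqref{observer} is nonincreasing and
\begin{equation}\label{rate}
\|e(t)\|\le e^{-\sigma_*(T-\tau)\lfloor t/T\rfloor}\,\|e(0)\|,\qquad t\ge0.
\end{equation}
There is also an on--off law for which $t^{-1}\ln\|U(t)\|\to-\sigma_*$ as $t\to\infty$.

{\rm(b)} For all measurable $\alpha_s$ with values in $[0,1]$,
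\begin{equation}\label{lower}
\sup_{e(0)\ne0}\frac{\|e(t)\|}{\|e(0)\|}\ge e^{-\sigma_*t},\qquad t\ge0.
\end{equation}
If there is only one block, then~\eqref{lower} remains true when the columns $\alpha_s(t)F_s$ in~\eqref{observer} are replaced by arbitrary measurable $\tilde F_s(t)\in\R^{2N}$ with $\|\tilde F_s(t)\|\le\|F_s\|$.}

{\bf Proof.}
(a) Put $\tau=\max_X(t_X\dim X)$ and $D=\sum_s\gamma_sv_sv_s^T$. Different blocks have different sensors, so it suffices to construct the law on $[0,T]$ for one block $X$ of dimension $d$. Let $L=(T-\tau)/d$, and let $R=e^{L(J-D)}|_X$ be the transition matrix over time $L$ with all sensors on. Then
$$
\det R=e^{-Ld\sigma_X}=e^{-\sigma_X(T-\tau)}.
$$
Take a singular value decomposition $R=O_1\Lambda O_2$, with $O_1,O_2\in{\rm SO}(d)$ and $\Lambda$ diagonal. Let $Z\in{\rm SO}(d)$ permute the coordinate vectors cyclically up to sign, and put $g=O_2^TZO_1^T$. In $d$ applications of $Z\Lambda$, each coordinate vector is multiplied once by every singular value. Hence
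$$
(gR)^d=O_2^T(Z\Lambda)^dO_2=\pm(\det R)\,\Id.
$$
Keep the sensors on for time $L$, then apply the law of Lemma~8 that produces $ag$, and perform this pair of steps $d$ times. This takes time at most $d(L+t_X)\le T$, and the sensors can be off for time at most $dt_X\le\tau$. The resulting transition matrix is $\pm a^de^{-\sigma_X(T-\tau)}\Id$. Keep the sensors on for the rest of $[0,T]$. By~\eqref{energy}, $\|U(T)\|\le e^{-\sigma_*(T-\tau)}$, and periodic continuation gives~\eqref{rate}.

If the laws for $T=2\tau,3\tau,\dots$ are applied one after another, each for one period, then $\ln\|U(t)\|\le-\sigma_*t+O(\sqrt t)$. Together with~(b), this proves the last assertion of~(a).

(b) By Liouville's formula, $\det U(t)|_X\ge e^{-t\sigma_X\dim X}$. Therefore $\|U(t)\|\ge e^{-\sigma_Xt}$ for every block. For general gains, the error dynamics has the matrix $J-\sum_sf_s(t)v_s^T$, where $|f_s(t)|=\|\tilde F_s(t)\|\le\|F_s\|=\gamma_s|v_s|$. Its trace is at least $-\sum_s\gamma_s|v_s|^2$. For one block this number is $-2N\sigma_*$, and the same argument applies.
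$\square$

\medskip
Next we allow larger gains. A {\em reset} with sensor $s$ is the instantaneous correction
$$
\bar z\ \mapsto\ \bar z+\frac{F_s\,(y_s-C_s\bar z)}{C_sF_s}.
$$
It uses one sample of $y_s$ and acts on $\xi$ as the orthogonal projection onto $v_s^\perp$.

\medskip
{\bf Theorem~2.}
{\em Let the assumptions of Theorem~1 hold, and let $\tau$ be the constant constructed there.

{\rm(a)} For all $T>\tau$ and $K\ge1$, there are $T$-periodic piecewise constant functions $\alpha_s$ with values in $\{0,1,K\}$ such that~\eqref{rate} holds with $K\sigma_*$ in place of $\sigma_*$.

{\rm(b)} There are an on--off law and $2N$ resets at fixed times such that $\bar z(t)=z(t)$ for all $t\ge\tau$, all initial data and all inputs.

In both cases $\|e(t)\|$ is nonincreasing.}

{\bf Proof.}
For (a), repeat the preceding construction with $R=e^{L(J-KD)}|_X$. The constant $t_X$ does not depend on $K$. For (b), choose in each block a sensor $s$ and an orthonormal basis containing $c=v_s/|v_s|$. Let $g\in{\rm SO}(X)$ permute this basis cyclically up to sign, and let $P=\Id-cc^T$. Then $P(gP)^{d-1}=0$ on $X$. A positive multiple of this product is realized by $d$ resets separated by $d-1$ laws from Lemma~8, in time less than $\tau$. The dimensions of the blocks add up to $2N$.
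$\square$

\medskip
{\em Remark.} Constant gains behave in the opposite way. The determinant of $J-KD$ is $\prod_j\lambda_j$ for all $K$, and one of its eigenvalues has modulus at least $K\,\tr D/(2N)\ge K\sigma_*$. So the rate obtained with $\alpha_s\equiv K$ is at most $\big(\prod_j\lambda_j/(K\sigma_*)\big)^{1/(2N-1)}$, which tends to zero as $K\to\infty$.

\medskip
The following result shows that every resonant spectrum is a real obstruction for a suitable output.

\medskip
{\bf Theorem~3.}
{\em Let $r=0$, $N\ge2$, and $\omega_j=n_j\omega_1$ with odd integers $1=n_1<\dots<n_N$. Suppose that all $v_{0j}\ne0$ and
$$
\sum_{j=2}^Nv_{0j}^2\le\frac{v_{01}^2}{(20n_N)^2}.
$$
Then system~\eqref{plant} is observable. However, for every $\gamma_0>0$, every locally integrable $\alpha_0\ge0$, and any finite set of resets, the errors with $\Delta_1(0)=\delta_1(0)=0$ satisfy
$$
\|e(t)\|\ge0.8\,e^{-\omega_1t}\|e(0)\|,\qquad t\ge0.
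$$}

{\bf Proof.}
Observability follows from the Hautus test. A reset is a limit of short pulses of large gain, so it is enough to consider solutions without resets. After rescaling, we may assume that $\omega_1=1$, that the first component of $v=v_0$ is $1$, and that $\dot\xi=J\xi-\gamma(t)\langle v,\xi\rangle v$ with $\gamma\ge0$. Let $\xi(0)\ne0$ and $\varepsilon^2=\sum_{j\ge2}v_{0j}^2$, so that $\varepsilon\le1/(20n_N)$. Define
$$
\Psi_\xi(\theta)=\langle v,J^{-1}e^{\theta J}\xi\rangle,\qquad\Phi(\xi)=\max_\theta\Psi_\xi(\theta).
$$
The function $\Phi$ is Lipschitz, and $0\le\Phi(\xi)\le1.01|\xi|$.

Let $\theta$ be a maximum point of $\Psi_\xi$, and write $\Psi_\xi'(\theta-\phi)=\sum_j(a_j\sin n_j\phi+b_j\cos n_j\phi)$. Then
$$
\sum_jb_j=0,\qquad\Phi(\xi)=\sum_j\frac{a_j}{n_j},\qquad\sum_{j\ge2}(a_j^2+b_j^2)^{1/2}\le\varepsilon|\xi|.
$$
Since $\langle v,\xi\rangle=\Psi_\xi'(0)$, the choice $\phi=\theta$ gives
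$$
\langle v,\xi\rangle-\Phi(\xi)\sin\theta=\sum_{j\ge2}\Big[a_j\Big(\sin n_j\theta-\frac{\sin\theta}{n_j}\Big)+b_j(\cos n_j\theta-\cos\theta)\Big].
$$
For odd $n$, we have $|\sin n\theta|\le n|\sin\theta|$ and $|\cos n\theta-\cos\theta|\le(n-1)|\sin\theta|$. Also, $\Psi_v(\theta)=\sum_jv_{0j}^2n_j^{-1}\sin n_j\theta$. Hence there are numbers $p$ and $q$ such that
\begin{equation}\label{pq}
\langle v,\xi\rangle=p\,|\xi|\sin\theta,\quad\Big|p-\frac{\Phi(\xi)}{|\xi|}\Big|\le0.1,\qquad\Psi_v(\theta)=q\sin\theta,\quad q\ge1-\varepsilon^2.
\end{equation}

The function $V(t)=\Phi(\xi(t))-|\xi(t)|/2$ is locally absolutely continuous. At almost every $t$, the derivative of $\Phi(\xi(t))$ equals $\Psi_{\dot\xi}(\theta)$ for any maximum point $\theta$. Since $\Psi_{J\xi}(\theta)=\Psi_\xi'(\theta)=0$, we obtain
$$
\dot V=-\gamma\,|\xi|\,p\,(q-p/2)\sin^2\theta.
$$
Where $V>0$, we have $0.4\le p\le1.11$, and so $\dot V\le0$. Initially $\Phi\le\varepsilon|\xi|$. Thus $V(t)\le0$ for all $t$, and~\eqref{pq} yields $|\langle v,\xi\rangle|\le0.6|\xi|$.

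Put $c=v/|v|$ and $P=\Id-cc^T$. Then $|P\xi|\ge0.8|\xi|$, $|\langle c,\xi\rangle|\le0.75|P\xi|$, and $|Jc|\le1.01$. Consequently,
$$
\frac d{dt}|P\xi|^2=2\langle c,\xi\rangle\langle P\xi,Jc\rangle\ge-2|P\xi|^2,
$$
and $|\xi(t)|\ge e^{-t}|P\xi(0)|\ge0.8\,e^{-t}|\xi(0)|$.
$\square$

\medskip
For these systems both parts of Theorem~2 fail, and Theorem~1(a) fails as soon as $\sigma_*>\omega_1$.

\section{The beam with a large number of modes}
We return to the beam~\eqref{beam} and its first $N$ modes. The gains $\gamma_s>0$ are fixed. Let $\sigma_*(N)$ be the number~\eqref{sigma}, and let $\sigma_c(N)$ be the rate of the unswitched observer of~\cite{ZK2021}, that is, the distance from the spectrum of $J-D$ to the imaginary axis.

\medskip
{\bf Theorem~4.}
{\em Let $l_s\in(0,l)\setminus\{l_0\}$ for $s=\overline{1,r}$, and let the Galerkin system be observable for every $N$; the latter holds whenever $l_0/l$ is irrational. Then, for all sufficiently large $N$, there is only one block and it is not resonant, so Theorems~1 and~2 apply. Moreover,
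$$
\lim_{N\to\infty}\sigma_*(N)=\frac1{2EIl}\sum_{s=1}^r\gamma_s,\qquad\lim_{N\to\infty}\sigma_c(N)=0.
$$}

{\bf Proof.}
An eigenfunction vanishing at $l_0$ has no jump of the third derivative, so it is a multiple of some $\sin(n\pi x/l)$. This is impossible if $l_0/l$ is irrational. In that case all eigenvalues are simple and all $c_{0j}\ne0$, which implies observability.

By Lemma~2, $\langle v_0,v_s\rangle\ne0$ for $s=\overline{1,r}$ and large $N$, so there is one block. By Lemma~1, it is not resonant for large $N$. Lemma~2 also shows that $|v_0|$ is bounded and that $|v_s|^2/N\to1/(EIl)$ for $s\ge1$. This gives the first limit.

For the second limit, put $M=J-D$. This matrix is Hurwitz by~\cite[Theorem~1]{ZK2021}. Consider $h(\zeta)=\re\tr(\zeta-M)^{-1}$. For $j\le N$, let $\phi$ be the unit complex eigenvector of $J$ that belongs to the $j$-th mode and has eigenvalue $i\omega_j$. The number
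$$
a_j=\langle D\phi,\phi\rangle=\frac12\sum_{s=0}^r\gamma_sv_{sj}^2
$$
does not depend on $N$. For any vector $f$ and $\psi=(i\omega_j-M)^{-1}f$, we have $\re\langle\psi,f\rangle=\langle D\psi,\psi\rangle\ge0$. Take $f=\phi$. Computing the trace in an orthonormal basis containing $\phi$, we get $h(i\omega_j)\ge\langle D\psi,\psi\rangle$. The scalar product of $(i\omega_j-J)\psi+D\psi=\phi$ with $\phi$ gives $\langle D\psi,\phi\rangle=1$. By the Cauchy--Schwarz inequality,
$$
1\le a_j\,h(i\omega_j).
$$
Comparing the contributions of each eigenvalue of $M$, we find that
$$
h(i\omega_j)\le\big(1+\sigma_c(N)^{-1}\big)\,h(1+i\omega_j).
$$
At the point $1+i\omega_j$, the resolvents of $M$ and $J$ have norms at most $1$, and their difference has rank at most $r+1$. Therefore,
$$
h(1+i\omega_j)\le2(r+1)+\sum_{n=1}^\infty\sum_\pm\frac1{1+(\omega_j\pm\omega_n)^2}\le K_1.
$$
Here $K_1$ is independent of $j$ and $N$, since by~\eqref{interlace} the number of frequencies in an interval of unit length is uniformly bounded. Thus $1+\sigma_c(N)^{-1}\ge1/(K_1\min_{j\le N}a_j)$, and the right-hand side tends to infinity by Lemma~3.
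$\square$

\medskip
{\em Remark.} For $r\ge1$, the limit of $\sigma_*(N)$ is positive and does not depend on the positions of the gauges or on the shaker. The transient, however, cannot be uniform in $N$. Let $\xi(0)$ be a unit vector in the $j$-th modal plane, and let $0\le\alpha_s\le1$. By~\eqref{energy} and the Cauchy--Schwarz inequality, $\langle\xi(t),e^{tJ}\xi(0)\rangle\ge1-\sqrt{a_jt}$. Taking $t=1/(4a_j)$, we see that any constant $\tau$ in Theorem~1 satisfies $\tau\ge1/(4a_j)-(\ln2)/\sigma_*$. Hence $\tau\to\infty$ as $N\to\infty$.

\section{Conclusions and future work}
We have determined the best convergence rate that the observer of Zuyev and Kalosha can reach by switching its sensors, for every observable finite-dimensional model with positive eigenvalues and no resonant block. For such models, larger gains give any exponential rate and resets give exact reconstruction, without overshoot in the energy norm. For the beam with observable approximations, the resonance is absent once enough modes are retained.

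Several questions remain open. The time $\tau$ comes from a compactness argument, and an upper bound for it, together with an efficient way to compute the switching times, would be needed in practice. Estimate~\eqref{rate} assumes exact parameters and switching times, although the monotonicity~\eqref{energy} holds for any timing. For resonant blocks, we have exhibited an obstruction but have not found the optimal rate for every output. Finally, as in~\cite{ZK2021}, the output is that of the Galerkin model, and the influence of the neglected modes on the switched observer is a subject for further study.

\end{document}
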